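\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}

\begin{document}

\title{Gaussian Approximations with Jumps for Maxima of Random Vectors under Coordinatewise $(2+\iota)$-th Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the approximate law of the maximum of a sum of independent random vectors in $\RR^d$ when only the individual coordinates have bounded $(2+\iota)$-th moments. The Gaussian approximation can then fail. We prove that it is repaired by adding to the Gaussian vector an independent copy of the sum of the large entries of the data. For $\iota\le1$ the mean coupling error is optimal and polylogarithmic in $d$, and nothing is assumed about the envelope or the dependence among coordinates. Under a coordinatewise Lindeberg condition, we deduce a necessary and sufficient condition for the high-dimensional central limit theorem over rectangles. The main step is a decoupling inequality for small and large entries that needs no moments.
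\end{abstract}

\noindent{\bf keywords} Decoupling, Gaussian Approximation, Heavy Tails, Maxima.

\section{Introduction and Main Results}\label{sec:1}

We describe the law of the maximum of a high-dimensional sum under coordinatewise $(2+\iota)$-th moments, and determine when it is close to that of a Gaussian maximum. The couplings of \citet{cck14} and \citet{sun19}, and the central limit theorems of \citet{cck17}, need the largest entries of the data to be small, through envelope moments or exponential tails. That setting is now well understood: \citet{cckk26} found the optimal rates over rectangles for arbitrary covariance; see also \citet{gz26} and \citet{lm26}. If only the $q$-th moments of single coordinates are bounded, the Gaussian approximation can fail once the dimension exceeds roughly $n^{q/2-1}$ \citep{zw17,kp24}. As far as we know, non-Gaussian limits and necessary conditions have been found only for special structures, such as independent coordinates \citep{my20} and sample correlation matrices \citep{llr10}. General results beyond that dimension replace the sum by a robust statistic \citep{res24}.

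We show that, whatever the dependence among coordinates, the sum behaves like a Gaussian vector plus independent jumps. In fixed dimension this picture is classical; see \citet{ct79} on the sum and the largest summand, and \citet{zai89} and \citet{gz18} on infinitely divisible approximation. There a whole observation is either small or, rarely, large. In high dimension every observation may have large entries, so a different argument is needed. We use a randomized Lindeberg replacement in the spirit of \citet{dz20}, with the logistic smoothing of \citet{gz26} and \citet{cckk26}. Splitting each coordinate into a sparse and a regular part appears, for Boolean variables, in \citet{ost22}. The counting argument in Lemma~\ref{lem:count} is modeled on the encoding arguments of \citet{raz95} and \citet{ppz99}.

Let $X_1,\ldots,X_n$ be independent, centered and square integrable in $\RR^d$. Put $S_n=\sum_iX_i$, $\Sigma=\mathrm{Cov}(S_n)$ and $L=\log(ed)$. Given a threshold $\tau>0$, split the data entry by entry:
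\[
U_{ij}=X_{ij}1\{|X_{ij}|\le\tau\},\qquad V_{ij}=X_{ij}-U_{ij},\qquad T_n=\sum_{i=1}^nU_i,\qquad J_n=\sum_{i=1}^nV_i .
\]
Let $S_n^\dagger\sim\mathcal N(0,\Sigma)$ be \emph{independent} of the data. Writing $\max x=\max_jx_j$, define
\[
Z=\max S_n,\qquad Z^\dagger=\max S_n^\dagger,\qquad Z^\ddagger=\max(S_n^\dagger+J_n).
\]
Our conditions involve only the one-dimensional marginals:
\begin{align}
\max_j\sum_i\EE V_{ij}^2&\le\tau^2L,\label{eq:c1}\\
\max_j\sum_i\EE|U_{ij}|^3&\le\tau^3L.\label{eq:c2}
\end{align}
Under moments of order $q=2+\iota$, the choice
\begin{equation}\label{eq:tau}
\tau=M_qL^{-1/q},\qquad M_q=\max_j\Big(\sum_i\EE|X_{ij}|^q\Big)^{1/q},
\end{equation}
satisfies \eqref{eq:c1} for every $\iota\ge0$ and \eqref{eq:c2} for $0\le\iota\le1$.

Throughout, $C$ denotes a universal constant and $a\lesssim b$ means $a\le Cb$. For real random variables, $W_r(\xi,\xi')$ is the $L^r(0,1)$ distance between their quantile functions. It is the least value of $\|\xi-\xi'\|_r$ over all couplings, and the quantile coupling attains it for all $r\ge1$ at once. Here is the main result.

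\begin{theorem}\label{thm:1}
Assume \eqref{eq:c1} and \eqref{eq:c2}. On a possibly enlarged probability space there is a random variable $\widetilde Z$, distributed as $Z^\ddagger$, such that
\[
\|Z-\widetilde Z\|_r\lesssim\tau r(L+r)\qquad\text{for all }r\ge1 .
\]
Hence $\PP\{|Z-\widetilde Z|>C\tau x(L+x)\}\le e^{-x}$ for $x\ge1$. For $0\le\iota\le1$ and the threshold \eqref{eq:tau},
\[
\EE|Z-\widetilde Z|\lesssim M_q\,L^{1-1/q}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We pass from $Z=\max(T_n+J_n)$ to $Z^\ddagger$ in four steps. Since $\EE U_{ij}=-\EE V_{ij}$ and a nonzero $V_{ij}$ exceeds $\tau$ in absolute value, \eqref{eq:c1} gives
\begin{equation}\label{eq:basic}
\sum_i\PP(V_{ij}\ne0)\le L,\qquad|\EE T_{nj}|\le\sum_i\EE|V_{ij}|\le\tau L,\qquad \EE J_{nj}^2\le2\tau^2L^2 .
\end{equation}
Let $T_n'$ be a copy of $T_n$ independent of the data. The key step is Lemma~\ref{lem:decouple}, which yields
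\[
W_r\big(\max(T_n+J_n),\,\max(T_n'+J_n)\big)\lesssim\tau r(L+r).
\]
Second, centering $T_n'$ moves the maximum by at most $\tau L$.

Third, let $(G^U,G^V)$ be centered Gaussian with the covariance of $(T_n,J_n)$, independent of the data. The vectors $U_i-\EE U_i$ are bounded by $2\tau$, and $\EE|U_{ij}-\EE U_{ij}|^3\le8\EE|U_{ij}|^3$. By Lemma~\ref{lem:gauss} and \eqref{eq:c2},
\[
W_r\big(\max(T_n'-\EE T_n'+J_n),\,\max(G^U+J_n)\big)\lesssim\tau(L+r).
\]
Finally, each coordinate of $G^V$ has variance at most $\tau^2L$, so
\begin{equation}\label{eq:GV}
\big(\EE\|G^V\|_\infty^r\big)^{1/r}\lesssim\tau\sqrt{L(L+r)} .
\end{equation}
As $G^U+G^V\sim\mathcal N(0,\Sigma)$, the triangle inequality gives $W_r(Z,Z^\ddagger)\lesssim\tau r(L+r)$. Take the quantile coupling. The tail bound follows from Markov's inequality with $r=x$.
\end{proof}

The theorem cannot be proved by conditioning on the large entries, because they may determine the whole sample. Suppose the $X_i$ are i.i.d.\ and uniform on $m$ points of $[-1,1]^d$. Append the $m$ centered indicators of these points, multiplied by $m^{1/q}$, as new coordinates. Their $q$-th moments are at most $2$, and for large $m$ the vector $J_n$ lists the observed points. Then $T_n$ is a function of $J_n$, yet the maximum behaves as if the two were independent.

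The mean error in Theorem~\ref{thm:1} is optimal in both $n$ and $d$. No other threshold improves it, and neither does any other independent centered correction.

\begin{proposition}\label{prop:sharp}
Let $q\ge2$ and $2\le d\le2^n$. There are i.i.d.\ symmetric vectors with $\EE|X_{ij}|^q=1$ such that, for every centered random vector $\Theta$ independent of $S_n^\dagger$,
\[
W_1\big(Z,\max(S_n^\dagger+\Theta)\big)\ge M_qL^{1-1/q}/21 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $k=\lfloor\log_2d\rfloor\ge L/3$ and $h=(4n/k)^{1/q}$. Let $\xi_i\in\RR^k$ be i.i.d., equal to each signed basis vector with probability $1/(8n)$ and to zero otherwise. The coordinates of $X_i$ are $hs^\T\xi_i$ for $s\in\{-1,1\}^k$, repeated if $d>2^k$. Then $Z=h\|\sum_i\xi_i\|_1$, so $\EE Z\le hk/4$. The coordinates of $\sum_i\xi_i$ have variance $1/4$. By Jensen's inequality, $\EE\max(S_n^\dagger+\Theta)\ge\EE Z^\dagger=hk/\sqrt{2\pi}$. The two means thus differ by at least $hk/7\ge n^{1/q}k^{1-1/q}/7$.
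\end{proof}

For probabilities of rectangles, that is, products of intervals, condition \eqref{eq:c1} alone suffices. This covers every $\iota\ge0$. Suppose that $\Sigma_{jj}=1$ for all $j$, and let
\[
w=\EE\|S_n^\dagger\|_\infty,\qquad\varepsilon=\tau Lw,\qquad\lambda=\log(e+1/\varepsilon),\qquad\eta=\varepsilon\lambda(1+\lambda/L).
\]
Note that $\sqrt{2/\pi}\le w\lesssim\sqrt L$, and that $\eta\to0$ if and only if $\varepsilon\to0$.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:c1} and $\Sigma_{jj}=1$ for all $j$. For all rectangles $A,A'\subset\RR^d$,
\[
\big|\PP(S_n\in A,\ T_n\in A')-\PP(S_n^\dagger+J_n\in A,\ S_n^\dagger\in A')\big|\lesssim\eta .
\]
\end{theorem}

If $\EE|\sqrt nX_{ij}|^q\le B^q$, then \eqref{eq:tau} gives $\varepsilon\le Bwn^{-1/2+1/q}L^{1-1/q}$. This is the rate that \citet[Theorem 2(i)]{cckk26} obtain for the Gaussian approximation, and prove to be optimal, under the envelope condition $\EE\|\sqrt nX_i\|_\infty^q\le B^q$. We need no envelope condition, but lose the logarithmic factor $\eta/\varepsilon$. We do not know whether that factor is necessary. For fixed $B$ and $\iota>0$, the error vanishes when $\log d=o(n^{\iota/(4+3\iota)})$.

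\begin{proof}[Proof of Theorem \ref{thm:2}]
We use two known facts. The first is Theorem 1 of \citet{cckk26}.

\begin{lemma}\label{lem:cckk}
Let $\xi_1,\ldots,\xi_n$ be independent and centered in $\RR^d$, with $\|\xi_i\|_\infty\le b$. Suppose that every coordinate of $\sum_i\xi_i$ has variance one, and let $G$ be centered Gaussian with the covariance of this sum. Then $|\PP(\sum_i\xi_i\in A)-\PP(G\in A)|\lesssim bL\,\EE\|G\|_\infty$ for every rectangle $A$.
\end{lemma}

The second is a version of the anti-concentration inequality of \citet{naz03}. We include the short proof.

\begin{lemma}\label{lem:anti}
If $G$ is centered Gaussian with unit variances and $a$ is a fixed vector, then $\max(G+a)$ has a density bounded by $\EE\|G\|_\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
For $\gamma>0$ let
\begin{equation}\label{eq:soft}
\psi_\gamma(x)=\gamma^{-1}\log\sum_je^{\gamma x_j},\qquad\pi_j(x)=\partial_j\psi_\gamma(x)=\frac{e^{\gamma x_j}}{\sum_le^{\gamma x_l}} .
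\end{equation}
Let $\Omega=\mathrm{Cov}(G)$, and let $h:\RR\to[0,1]$ be smooth and nondecreasing with bounded derivative. Evaluate $\psi_\gamma$ and $\pi$ at $G+a$. Gaussian integration by parts and the convexity of $\psi_\gamma$ give
\[
\EE\|G\|_\infty\ge\EE\{h(\psi_\gamma)\pi^\T G\}
=\EE\{h'(\psi_\gamma)\pi^\T\Omega\pi+h(\psi_\gamma)\,\mathrm{tr}(\Omega\nabla^2\psi_\gamma)\}
\ge\EE\{h'(\psi_\gamma)\pi^\T\Omega\pi\}.
\]
Almost surely, any two maximizers $j,l$ of $G+a$ have $\mathrm{Var}(G_j-G_l)=0$, that is, $\Omega_{jl}=1$. So $\pi^\T\Omega\pi\to1$ as $\gamma\to\infty$. Hence $\EE h'(\max(G+a))\le\EE\|G\|_\infty$ for all such $h$, which proves the lemma.
\end{proof}

We may assume that $\varepsilon\le1/4$ and, by monotone limits, that $A$ and $A'$ are compact. Write $\bar x=(x,-x)\in\RR^{2d}$, so that $A=\{x:\bar x\le a\}$ and $A'=\{x:\bar x\le a'\}$ for some $a,a'\in\RR^{2d}$. Put
\[
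\Theta_j=\max(\bar J_{nj}-a_j,\,-a_j'),\qquad m(x)=\max(\bar x+\Theta).
\]
The two events in the theorem are $\{m(T_n)\le0\}$ and $\{m(S_n^\dagger)\le0\}$.

Let $\delta=\tau\lambda(L+\lambda)$. Write $\xi\approx\xi'$ if $\PP(\xi\le z)\le\PP(\xi'\le z+C\delta)+C\varepsilon$ for all $z$, and the same holds with $\xi$ and $\xi'$ exchanged. By Markov's inequality this is implied by $W_\lambda(\xi,\xi')\lesssim\delta$, because $e^{-\lambda}\le\varepsilon$. In the notation of the proof of Theorem~\ref{thm:1}, we claim that
\[
m(T_n)\approx m(T_n')\approx m(T_n'-\EE T_n')\approx m(G^U)\approx m(S_n^\dagger).
\]
The first relation is Lemma~\ref{lem:decouple} in dimension $2d$ with $K=2L$. The second and fourth follow from \eqref{eq:basic} and \eqref{eq:GV}.

For the third, condition on $\Theta$, so that $\{x:m(x)\le z\}$ is a fixed rectangle. Since $\tau L\le1/2$, the standard deviation of $T_{nj}$ is at least $1-\tau\sqrt L\ge1/2$, and $\EE\|G^U\|_\infty\le w+C\tau L\lesssim w$. After rescaling the coordinates, Lemma~\ref{lem:cckk} applies with $b=4\tau$ and gives an error of at most $C\varepsilon$.

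By Lemma~\ref{lem:anti}, applied given $\Theta$, the density of $m(S_n^\dagger)$ is at most $w$. The two probabilities therefore differ by at most $C(\varepsilon+w\delta)\lesssim\eta$.
\end{proof}

To the accuracy of these theorems, the jumps can only increase the maximum. Their effect therefore cannot cancel, and we obtain formulas for the error of the usual Gaussian approximation.

\begin{corollary}\label{cor:feller}
\begin{enumerate}
\item[(i)] Under \eqref{eq:c1} and \eqref{eq:c2}, the best Gaussian coupling satisfies
\[
\big|W_1(Z,Z^\dagger)-(\EE Z^\ddagger-\EE Z^\dagger)\big|\lesssim\tau L .
\]
In particular, for $0\le\iota\le1$,
\begin{equation}\label{eq:env}
W_1(Z,Z^\dagger)\lesssim L^{1-1/q}\Big(\EE\max_j\sum_i|X_{ij}|^q\Big)^{1/q}.
\end{equation}
\item[(ii)] Under the assumptions of Theorem~\ref{thm:2}, for every rectangle $A$, the three numbers
\[
\PP(S_n^\dagger\in A)-\PP(S_n\in A),\qquad
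\PP(S_n^\dagger\in A,\ S_n^\dagger+J_n\notin A),\qquad
\PP\{1_A(S_n)\ne1_A(T_n)\}
\]
differ from one another by at most $C\eta$.
\item[(iii)] Consider a triangular array with $d=d_n$ and $\Sigma_{jj}=1$ for all $j$, such that
\begin{equation}\label{eq:lind}
Lw^2\max_j\sum_i\EE\big[X_{ij}^21\{|X_{ij}|>c/(Lw)\}\big]\to0\qquad\text{for every }c>0 .
\end{equation}
Then there are thresholds $\tau=\tau_n$ satisfying \eqref{eq:c1} with $\varepsilon\to0$. For any such thresholds and any classes $\mathcal A_n$ of rectangles, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sup_{A\in\mathcal A_n}|\PP(S_n\in A)-\PP(S_n^\dagger\in A)|\to0$;
\item[(b)] $\sup_{A\in\mathcal A_n}\PP(S_n^\dagger\in A,\ S_n^\dagger+J_n\notin A)\to0$;
\item[(c)] $\sup_{A\in\mathcal A_n}\PP\{1_A(S_n)\ne1_A(T_n)\}\to0$.
\end{enumerate}
\end{enumerate}
\end{corollary}

For fixed $d$, \eqref{eq:lind} is Lindeberg's condition. Criterion (b) depends only on $\Sigma$ and on the law of the large entries. Criterion (c) says that the central limit theorem holds only if it can be proved by truncating entries. The $(2+\iota)$-th moment bound of \citet{sun19} corresponds to a coupling error of order $L^{2/3}\{\sum_i\EE(\|X_i\|_\infty^q+\|Y_i\|_\infty^q)\}^{1/q}$, with Gaussian summands $Y_i$, so the special case \eqref{eq:env} already sharpens it.

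\begin{proof}[Proof of Corollary \ref{cor:feller}]
(i) Let $j^*$ be the first maximizer of $S_n^\dagger$, which is independent of $J_n$. Then $Z^\ddagger-Z^\dagger\ge-|J_{nj^*}|$, and $\EE|J_{nj^*}|\le\tau L$ by \eqref{eq:basic}. Therefore
\[
\EE Z^\ddagger-\EE Z^\dagger\le W_1(Z^\ddagger,Z^\dagger)\le\EE|Z^\ddagger-Z^\dagger|\le\EE Z^\ddagger-\EE Z^\dagger+2\tau L,
\]
and Theorem~\ref{thm:1} gives the first claim. Next, let $N_0=\max_j\#\{i:V_{ij}\ne0\}$. By \eqref{eq:basic}, $\EE e^{N_0}\le de^{(e-1)L}$, so $\EE N_0\lesssim L$. H\"older's inequality gives
\[
\EE Z^\ddagger-\EE Z^\dagger\le\EE\|J_n\|_\infty\le(\EE N_0)^{1-1/q}\Big(\EE\max_j\sum_i|X_{ij}|^q\Big)^{1/q}.
\]
With the threshold \eqref{eq:tau}, this proves \eqref{eq:env}.

(ii) It suffices to treat compact $A=\{x:\bar x\le a\}$. Let $M=\max(\bar S_n^\dagger-a)$, with first maximizer $j^*$. If $S_n^\dagger\notin A$ and $S_n^\dagger+J_n\in A$, then $0<M\le|\bar J_{nj^*}|$. Apply Chebyshev's inequality given $S_n^\dagger$, using \eqref{eq:basic}, and then Lemma~\ref{lem:anti}:
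\[
\PP(S_n^\dagger\notin A,\ S_n^\dagger+J_n\in A)\le w\int_0^\infty\min(1,2\tau^2L^2/s^2)\,ds\le3\varepsilon .
\]
So (ii) holds when $(S_n,T_n)$ is replaced by $(S_n^\dagger+J_n,S_n^\dagger)$. By Theorem~\ref{thm:2}, this replacement changes each of $\PP(S_n\in A)$, $\PP(T_n\in A)$ and $\PP(S_n\in A,T_n\in A)$ by at most $C\eta$.

(iii) Take $\tau_n=c_n/(Lw)$ with $c_n\to0$ slowly enough. The equivalence follows from (ii).
\end{proof}

\begin{example}
If the coordinates have unit variance and are uncorrelated, but otherwise arbitrarily dependent, Theorem~\ref{thm:2} gives
\[
\PP(Z\le t)=\EE\prod_{j=1}^d\Phi(t-J_{nj})+O(\eta),
\]
where $\Phi$ is the standard normal distribution function.

The central limit theorem can even hold when every summand is large. Let $d=n^6$, $h=\sqrt{\log n}$ and
\[
X_i=\{(1-nh^2/d)/n\}^{1/2}\xi_i+hs_ie_{\nu_i}.
\]
Here $\xi_i$ has centered uncorrelated $\pm1$ entries, $e_{\nu_i}$ is a uniformly chosen basis vector that may depend on $\xi_i$, and $s_i$ is an independent random sign. Then $\Sigma$ is the identity, $\tau=n^{-1/2}$ satisfies \eqref{eq:c1} for large $n$, and $\min_i\|X_i\|_\infty\to\infty$.

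For $A=\prod_jA_j$, let $\alpha_j=\PP(S_{nj}^\dagger\notin A_j)$ and $\alpha=\sum_j\alpha_j$. The Cauchy--Schwarz inequality gives $\PP(S_{nj}^\dagger+u\notin A_j)\le e^{u^2/2}\sqrt{\alpha_j}$. The $\nu_i$ are distinct except with probability $n^2/d$. So the probability in (b) is at most
\[
n^2/d+(n/d)\,e^{(h+\tau)^2/2}\,e^{1-\alpha}\sum_j\sqrt{\alpha_j}\lesssim n^{-3/2},
\]
and (a) holds over all rectangles. If instead all entries of $\xi_i$ coincide, then the marginals and the envelope keep their laws, but $Z^\dagger$ is tight while $Z\to\infty$ in probability. Thus no criterion in terms of the marginals and the envelope alone can be both necessary and sufficient.
\end{example}

\section{Statement and Proof of Lemma \ref{lem:decouple}}\label{sec:2}

\begin{lemma}\label{lem:decouple}
Let $(U_i,V_i)$, $1\le i\le n$, be independent pairs of random vectors in $\RR^d$, with arbitrary dependence within each pair. Suppose that, for some $\tau>0$ and $K\ge\log(ed)$,
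\[
\|U_i\|_\infty\le\tau\ \text{ for all }i,\qquad\sum_i\PP(V_{ij}\ne0)\le K\ \text{ for all }j .
\]
Let $\Theta_j=\phi_j(V_{1j},\ldots,V_{nj})$ for arbitrary Borel functions $\phi_j:\RR^n\to\RR$. Let $T=\sum_iU_i$, and let $T'$ be a copy of $T$ independent of $\Theta$. Then, for all $r\ge1$,
\[
W_r\big(\max(T+\Theta),\,\max(T'+\Theta)\big)\lesssim\tau r(K+r).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
We first smooth the maximum. Recall $\psi_\gamma$ and $\pi$ from \eqref{eq:soft}, and write $\pi_B=\sum_{j\in B}\pi_j$. Let $\zeta$ be independent of everything else, with distribution function $(1+e^{-\gamma s})^{-1}$ and density $\kappa$. For $z\in\RR$, which we suppress from the notation, put
\[
f(x)=\PP\{\psi_\gamma(x)+\zeta\le z\}=\Big(1+\sum_je^{\gamma(x_j-z)}\Big)^{-1},\qquad\varrho(x)=\kappa\big(z-\psi_\gamma(x)\big).
\]
Then
\begin{equation}\label{eq:D}
D_j(x):=-\partial_jf(x)=\gamma e^{\gamma(x_j-z)}f(x)^2=\pi_j(x)\varrho(x).
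\end{equation}
Since $|(\log\kappa)'|\le\gamma$, we also have
\begin{equation}\label{eq:stable}
\pi_j(y)\le e^{2\gamma\|x-y\|_\infty}\pi_j(x),\qquad\varrho(y)\le e^{\gamma\|x-y\|_\infty}\varrho(x).
\end{equation}
The next lemma turns a differential inequality into a coupling. It is the usual bound of a transport distance by a velocity.

\begin{lemma}\label{lem:transport}
Let $Q_t$, $0\le t\le1$, be random vectors whose laws are mixtures of finitely many fixed laws, with weights polynomial in $t$. Suppose that there are random variables $\Gamma_t\ge0$, not depending on $z$, such that $|\partial_t\EE f(Q_t)|\le\EE\{\Gamma_t\varrho(Q_t)\}$ for all $z$ and $t$. Then
\[
W_r(\max Q_0,\max Q_1)\le\sup_t\|\Gamma_t\|_r+C\gamma^{-1}(\log d+r).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
The variable $Z_t=\psi_\gamma(Q_t)+\zeta$ has distribution function $F(t,z)=\EE f(Q_t)$. This function is $C^1$, and $\partial_zF=\EE\varrho(Q_t)>0$. By the implicit function theorem, the $u$-quantile $z_t(u)$ satisfies
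\[
|\partial_tz_t(u)|=\frac{|\partial_tF|}{\partial_zF}\big(t,z_t(u)\big)\le\EE\{\Gamma_t\mid Z_t=z_t(u)\}.
\]
By Jensen's inequality, the right side has $L^r(0,1)$ norm at most $\|\Gamma_t\|_r$. Integrating in $t$ gives $W_r(Z_0,Z_1)\le\sup_t\|\Gamma_t\|_r$. It remains to note that $0\le\psi_\gamma(x)-\max x\le\gamma^{-1}\log d$ and $\|\zeta\|_r\lesssim r/\gamma$.
\end{proof}

We also need to know how $\nabla f$ reacts when some coordinates change by arbitrary amounts.

\begin{lemma}\label{lem:grad}
If $x_j=y_j$ for all $j\notin B$, then
\[
\|\nabla f(x)-\nabla f(y)\|_1\le2\{\pi_B(x)+\pi_B(y)\}\{\varrho(x)+\varrho(y)\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
By \eqref{eq:D}, the coordinates in $B$ contribute at most $\pi_B(x)\varrho(x)+\pi_B(y)\varrho(y)$. By symmetry, assume that $\psi_\gamma(x)\le\psi_\gamma(y)$. Then
\[
1\ge\frac{f(y)}{f(x)}\ge\frac{\sum_je^{\gamma x_j}}{\sum_je^{\gamma y_j}}\ge1-\pi_B(y).
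\]
For $j\notin B$ we have $D_j(y)/D_j(x)=f(y)^2/f(x)^2$. These coordinates thus contribute at most $2\pi_B(y)\varrho(x)$.
\end{proof}

Since $W_r$ increases with $r$, we may take $r$ to be an integer. Fix
\[
\gamma=1/(r\tau).
\]
For $t\in[0,1]$, let $R_i=(\widetilde U_i,V_i)$ be independent pairs with laws
\[
(1-t)\,\cL(U_i,V_i)+t\,\cL(U_i)\otimes\cL(V_i),
\]
and let $Q=Q_t=\sum_i\widetilde U_i+\Theta$. Then $Q_0$ is distributed as $T+\Theta$, and $Q_1$ as $T'+\Theta$.

Let $R_i'=(\widetilde U_i',V_i')$, $i\le n$, be an independent copy of these pairs. For $I\subset\{1,\ldots,n\}$, let $Q^I$ be the vector $Q$ recomputed with $R_i'$ in place of $R_i$ for all $i\in I$, and write $Q^i=Q^{\{i\}}$. Define
\[
B_i=\{j:V_{ij}\ne0\text{ or }V_{ij}'\ne0\},\qquad N=\max_j\#\{i:j\in B_i\}.
\]
Replacing $R_i$ by $R_i'$ moves each coordinate outside $B_i$ by at most $2\tau$. Moreover,
\begin{equation}\label{eq:N}
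\sum_i\pi_{B_i}(x)\le N\quad\text{for all }x\in\RR^d,\qquad\|N\|_r\lesssim K+r,
\end{equation}
where the second bound follows from $\EE e^N\le de^{2(e-1)K}$.

The expectation $\EE f(Q_t)$ is affine in the law of each $R_i$. Hence $\partial_t\EE f(Q_t)=\sum_i\Delta_i$, with $\Delta_i$ defined as follows. Put $y=Q-\widetilde U_i$ and $x=Q^i-\widetilde U_i'$; these vectors agree outside $B_i$. Using fresh randomness, draw $u_0$ from the conditional law of $U_i$ given $V_i$, and draw $u_1$ from the marginal law of $U_i$. Then
\[
\Delta_i=\EE\{f(y+u_1)-f(y+u_0)\}.
\]
The vector $x$ does not involve $R_i$, so it is independent of $(u_0,u_1)$. Since $u_0$ and $u_1$ have the same law, $\EE\{f(x+u_1)-f(x+u_0)\}=0$. Subtracting this identity, and writing $u_s=(1-s)u_0+su_1$, we obtain
\[
|\Delta_i|\le2\tau\int_0^1\EE\|\nabla f(y+u_s)-\nabla f(x+u_s)\|_1\,ds .
\]
In the maximum norm, $y+u_s$ is within $2\tau\le2/\gamma$ of $Q$, and $x+u_s$ is within the same distance of $Q^i$. Lemma~\ref{lem:grad} and \eqref{eq:stable} now give
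\begin{align*}
|\Delta_i|&\lesssim\tau\,\EE\big[\{\pi_{B_i}(Q)+\pi_{B_i}(Q^i)\}\{\varrho(Q)+\varrho(Q^i)\}\big]\\
&=2\tau\,\EE\big[\{\pi_{B_i}(Q)+\pi_{B_i}(Q^i)\}\varrho(Q)\big].
\end{align*}
The equality holds because exchanging $R_i$ and $R_i'$ preserves the joint law, fixes $B_i$, and exchanges $Q$ and $Q^i$. Summing over $i$ and using \eqref{eq:N},
\begin{equation}\label{eq:velocity}
|\partial_t\EE f(Q_t)|\lesssim\tau\,\EE\{(N+\Lambda)\varrho(Q_t)\},\qquad\Lambda=\sum_i\pi_{B_i}(Q^i).
\end{equation}

The variable $\Lambda$ is a soft count of the observations whose resampling would place the maximum at one of their large entries. Its terms are evaluated at different points, so \eqref{eq:N} does not bound it pointwise. The following lemma is the heart of the proof.

\begin{lemma}\label{lem:count}
With $\gamma=1/(r\tau)$, we have $\|\Lambda\|_r\lesssim r\|N\|_r$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
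If $\Lambda$ is large, there are many sets of $r$ replacements that do not interfere with one another. Once such a set has been applied, it can be recovered step by step from the location of the maximum, with at most $N$ choices at each step. Comparing the two counts will bound $\Lambda$.

For $|I|=r$ and $i\in I$, let
\[
C_i^I=B_i\setminus\bigcup_{l\in I\setminus\{i\}}B_l,\qquad\omega_i^I=\pi_{C_i^I}(Q^i).
\]

\emph{Step 1: many sets do not interfere.} We claim that
\begin{equation}\label{eq:step1}
(\Lambda/2-3rN)_+^r\le r!\sum_{|I|=r}\prod_{i\in I}\omega_i^I .
\end{equation}
This is trivial if $N=0$, so let $N\ge1$. Give each pair $(i,j)$ with $j\in B_i$ the mass $\pi_j(Q^i)$. The total mass is $\Lambda$, and the pairs with a given $i$ have mass at most one. Say that $(i,j)$ \emph{points to} $(i',j')$ if $j\in B_{i'}$. Each pair points to a set of mass at most $N$. Call a pair \emph{light} if the pairs pointing to it have mass at most $2N$. By double counting and Markov's inequality, the light pairs have mass at least $\Lambda/2$.

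Choose $r$ light pairs in turn, so that none points to another. Each chosen pair excludes mass at most $3N$ from later choices. The resulting ordered tuples therefore have product mass at least $(\Lambda/2-3rN)_+^r$. In any tuple where no pair points to another, the first entries are distinct and form a set $I$, and each pair $(i,j)$ has $j\in C_i^I$. So the product mass of all such tuples is the right side of \eqref{eq:step1}.

\emph{Step 2: recovering the set.} Fix $I$ with $|I|=r$. Let $H\subset I$ and $B_H=\bigcup_{l\in H}B_l$. We claim that
\begin{equation}\label{eq:step2}
\sum_{l\in H}\pi_{B_l}(Q^H)\ge e^{-4}\omega_i^I\qquad\text{for all }i\in H .
\end{equation}
We may assume that $C_i^I$ is nonempty. The set $E=C_i^I\cup B_H^c$ is disjoint from $B_l$ for every $l\in H\setminus\{i\}$. Hence $|Q_j^H-Q_j^i|\le2r\tau=2/\gamma$ for $j\in E$. Since $C_i^I\subset B_H$,
\[
\pi_{B_H}(Q^H)\ge\frac{\sum_{j\in C_i^I}e^{\gamma Q_j^H}}{\sum_{j\in E}e^{\gamma Q_j^H}}
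\ge e^{-4}\,\frac{\sum_{j\in C_i^I}e^{\gamma Q_j^i}}{\sum_{j\in E}e^{\gamma Q_j^i}}\ge e^{-4}\omega_i^I,
\]
which gives \eqref{eq:step2}.

Define $\Pi(\emptyset)=1$ and, recursively,
\[
\Pi(H)=\sum_{l\in H}\pi_{B_l}(Q^H)\,\Pi(H\setminus\{l\}).
\]
We show by induction on $|H|$ that
\begin{equation}\label{eq:Pi}
\Pi(H)\ge e^{-4|H|}\prod_{i\in H}\omega_i^I\qquad\text{for all }H\subset I .
\end{equation}
Let $i^*$ maximize $\omega_i^I$ over $i\in H$. By the induction hypothesis, every $\Pi(H\setminus\{l\})$ is at least $e^{-4(|H|-1)}\prod_{i\in H\setminus\{i^*\}}\omega_i^I$. Applying \eqref{eq:step2} with $i=i^*$ completes the induction.

\emph{Step 3: counting from the other side.} Unwinding the recursion gives
\[
\sum_{|I|=r}\EE\Pi(I)=\sum_{i_1,\ldots,i_r\text{ distinct}}\EE\prod_{s=1}^r\pi_{B_{i_s}}\big(Q^{\{i_s,\ldots,i_r\}}\big).
\]
In each term, exchange $R_i$ and $R_i'$ for all $i\in\{i_1,\ldots,i_r\}$. This preserves the joint law and the sets $B_i$, and it turns $Q^{\{i_s,\ldots,i_r\}}$ into $Q^{\{i_1,\ldots,i_{s-1}\}}$. Therefore
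\[
\sum_{|I|=r}\EE\Pi(I)=\EE\sum_{i_1,\ldots,i_r\text{ distinct}}\ \prod_{s=1}^r\pi_{B_{i_s}}\big(Q^{\{i_1,\ldots,i_{s-1}\}}\big)\le\EE N^r,
\]
where we summed over $i_r,i_{r-1},\ldots,i_1$ in this order, using \eqref{eq:N} each time. Together with \eqref{eq:step1} and \eqref{eq:Pi}, this shows that $\EE(\Lambda/2-3rN)_+^r\le r!\,e^{4r}\EE N^r$. Hence $\|\Lambda\|_r\le(6+2e^4)\,r\|N\|_r$.
\end{proof}

By \eqref{eq:N}, \eqref{eq:velocity} and Lemma~\ref{lem:count}, we may apply Lemma~\ref{lem:transport} with $\Gamma_t=C\tau(N+\Lambda)$, and $\|\Gamma_t\|_r\lesssim\tau r(K+r)$. The smoothing term $\gamma^{-1}(\log d+r)$ is also at most $\tau r(K+r)$. This proves Lemma~\ref{lem:decouple}.
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:gauss}}\label{sec:3}

\begin{lemma}\label{lem:gauss}
Let $\xi_1,\ldots,\xi_n$ be independent and centered in $\RR^d$, with $\|\xi_i\|_\infty\le\tau$. Let $G$ be centered Gaussian with the covariance of $\sum_i\xi_i$, and let $\Theta$ be any random vector independent of the $\xi_i$ and of $G$. Then, for all $r\ge1$,
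\[
W_r\Big(\max\Big(\sum_i\xi_i+\Theta\Big),\,\max(G+\Theta)\Big)\lesssim\tau(\log d+r)+\tau^{-2}\max_j\sum_i\EE|\xi_{ij}|^3 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
This is a third-order Lindeberg argument. We use $f$, $\varrho$ and $D_j$ from Section~\ref{sec:2}, now with $\gamma=1/\tau$. Let $Y_i$ be independent centered Gaussian vectors with the covariances of the $\xi_i$, independent of the $\xi_i$ and $\Theta$. Independently for each $i$, let $\widetilde\xi_i$ equal $Y_i$ with probability $t$ and $\xi_i$ otherwise. Put $Q_t=\Theta+\sum_i\widetilde\xi_i$ and $Q_{t,-i}=\Theta+\sum_{l\ne i}\widetilde\xi_l$. Then
\begin{equation}\label{eq:lindeberg}
\partial_t\EE f(Q_t)=\sum_i\EE\{f(Q_{t,-i}+Y_i)-f(Q_{t,-i}+\xi_i)\}.
\end{equation}

For $x\in\RR^d$, the numbers $p_0=f(x)$ and $p_j=e^{\gamma(x_j-z)}f(x)$, $j\ge1$, form a probability vector. For $u\in\RR^d$, put $u_0=0$ and $m_k=\sum_{l=0}^dp_lu_l^k$. Direct differentiation and H\"older's inequality give
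\begin{equation}\label{eq:third}
\big|\nabla^3f(x)[u,u,u]\big|=\gamma^3f(x)\,|m_3-6m_1m_2+6m_1^3|\le13\gamma^2\sum_{j=1}^dD_j(x)|u_j|^3 .
\end{equation}
By \eqref{eq:D} and Jensen's inequality,
\begin{equation}\label{eq:ratio}
\frac{D_j(x+u)}{D_j(x)}=e^{\gamma u_j}\Big(\sum_{l=0}^dp_le^{\gamma u_l}\Big)^{-2}\le e^{\gamma(u_j-2m_1)} .
\end{equation}

Let $s\in[0,1]$. For $u=s\xi_i$, the last exponent is at most $3$. For $u=sY_i$, it is centered Gaussian with standard deviation at most $3$. Since $(\EE Y_{ij}^6)^{1/2}\lesssim\EE|\xi_{ij}|^3$, the Cauchy--Schwarz inequality shows that, for every fixed $x$,
\[
\EE\{D_j(x+s\xi_i)|\xi_{ij}|^3\}+\EE\{D_j(x+sY_i)|Y_{ij}|^3\}\lesssim D_j(x)\,\EE|\xi_{ij}|^3 .
\]
Expand the $i$-th term of \eqref{eq:lindeberg} around $Q_{t,-i}$. The terms of order at most two cancel. By \eqref{eq:third} and the last display, the remainder is at most $C\gamma^2\sum_j\EE D_j(Q_{t,-i})\,\EE|\xi_{ij}|^3$ in absolute value.

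It remains to put the $i$-th summand back. The vector $\widetilde\xi_i$ is centered, and $\EE e^{\gamma\widetilde\xi_{il}}\le e$ for each $l$. The identity in \eqref{eq:ratio} and two applications of Jensen's inequality give
\[
\frac{\EE D_j(x+\widetilde\xi_i)}{D_j(x)}\ge\exp\Big(-2\log\EE\sum_{l=0}^dp_le^{\gamma\widetilde\xi_{il}}\Big)\ge e^{-2}.
\]
Thus $\EE D_j(Q_{t,-i})\le e^2\,\EE D_j(Q_t)$. Since $\sum_jD_j=\varrho$, we conclude that
\[
|\partial_t\EE f(Q_t)|\lesssim\gamma^2\Big(\max_j\sum_i\EE|\xi_{ij}|^3\Big)\,\EE\varrho(Q_t).
\]
Lemma~\ref{lem:transport}, with a constant $\Gamma_t$, finishes the proof.
\end{proof}

\end{document}
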